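# Cooperative behavior of differential and confining pointwise constraints at large exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's notions of alliedness and synergy lead to error bounds and calculus rules, but they are conditions on sequences in a dual space. We study them in $L^p$ of a torus for two sets: the solutions of a homogeneous linear system with constant coefficients and constant rank, and the functions with values in a closed set $K$. The set $K$ may be nonconvex and nonsmooth. It is assumed to be confining, which is the case if it has a nonempty bounded section along a kernel of the symbol, or if it is a Lipschitz graph defining a determined system. We prove that the two sets are synergetic for arbitrarily large $p$ if and only if no nonzero subspace is spanned both by normals to $K$ and by normals to kernels of the symbol. They are then allied for every $p\in(1,\infty)$. As an application, if $A:\mathbb R^n\to\mathbb R^n$ is Lipschitzian and not affine, $n\ge2$, and $p$ is large, the operator $u\mapsto\operatorname{div}A(\nabla u)$ is metrically regular around no point of the periodic space $W^{1,p}$.

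**Key words:** Alliedness, constant rank, differential inclusion, directional convexity, metric regularity, normal cone, synergy

## 1 Differential and pointwise constraints

Calculus rules for an intersection in an infinite dimensional space usually rest on a compactness property of one of the sets. Penot [18] replaced this property by two conditions which bear on the pair. We use them with the Fréchet normal cone: $v\in N(S,x)$ means that $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in S$.

**Definition 1.1.** ([18]) *Let $F,G$ be closed subsets of a reflexive Banach space and let $(x_0,y_0)\in F\times G$. Consider sequences $x_j\to x_0$ in $F$, $y_j\to y_0$ in $G$, $x_j^*\in N(F,x_j)$, $y_j^*\in N(G,y_j)$ with $\|x_j^*+y_j^*\|\to0$. The sets are **allied** at $(x_0,y_0)$ if one always has $\|y_j^*\|\to0$. They are **synergetic** at $(x_0,y_0)$ if this conclusion holds whenever, in addition, $y_j^*\to0$ weakly.*

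Alliedness at a common point gives a linear estimate for the distance to $F\cap G$, and hence a rule for its normal cone ([18], Theorem 3.7 and Proposition 2.6). Synergy reduces alliedness to a qualification condition at one point ([18], Proposition 3.3). The usual source of synergy, normal compactness, is not available for nontrivial pointwise constraints in Lebesgue spaces [12]. We ask when a differential constraint can make up for this defect.

Let $n\ge2$, let $\mathbb T=\mathbb R^n/\mathbb Z^n$ and let $E$ be a Euclidean space. For $1<p<\infty$ we set $X_p=L^p(\mathbb T;E)$ and $q=p/(p-1)$. Let $\mathcal A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha$ be an operator with constant real coefficients acting on $E$-valued functions. For $\xi\ne0$ we set

$$V(\xi)=\ker\sum_{|\alpha|=k}\xi^\alpha A_\alpha,\qquad W(\xi)=V(\xi)^\perp .$$

*We assume throughout that $\dim V(\xi)$ does not depend on $\xi\neq0$.* Given a nonempty closed subset $K$ of $E$, the sets we study are

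$$F_p=\{z\in X_p:\mathcal Az=0\},\qquad G_p=\{z\in X_p:z(x)\in K\text{ a.e.}\}.$$

The orthogonal projection $P(\xi)$ onto $V(\xi)$ is smooth, even and homogeneous of degree $0$ in $\xi\ne0$. We set $P(0)=I$. Every symbol with these three properties defines a bounded Fourier multiplier on each $X_p$, whatever its value at $0$ (see [8]). The multiplier $P$ is a projection of $X_p$ onto $F_p$, and its transpose is $P$ acting on $X_q$. Thus the normal cone to $F_p$ at any of its points is

$$Z_q=\{v\in X_q:Pv=0\}.$$

The elements of $Z_q$ have mean zero. Since the point $x_0$ of Definition 1.1 plays no role here, we speak of alliedness or synergy *at a point of $G_p$*.

Two cones of $E$ are attached to these data:

$$\mathcal N=\operatorname{cl}\bigcup_{a\in K}N(K,a),\qquad \Lambda=\bigcup_{\xi\ne0}W(\xi).$$

Recall that $\nu$ is a *proximal normal* to $K$ at $a$ if $\nu\cdot(b-a)\le c|b-a|^2$ for some $c$ and all $b\in K$. The proximal normals are dense in $\mathcal N$ ([19], Chapter 6). Normal cones to sets such as $G_p$ are studied in [13]. The following two facts, which require no regularity of $K$, are all we need.

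**Lemma 1.2.** *Let $z\in G_p$.*

*(a) If $v\in N(G_p,z)$, then $v(x)\in\mathcal N$ a.e.*

*(b) Let $v$ be a simple function. Suppose that on $\{v\ne0\}$ the function $z$ takes finitely many values and $v(x)$ is a proximal normal to $K$ at $z(x)$. Then $v\in N(G_p,z)$.*

*Proof.* (a) Let $M=\{|v|\le R\}$ and $t>0$. On $M$ let $y_t(x)$ be a measurable choice of a point of $K$ nearest to $z(x)+tv(x)$. Off $M$ let $y_t=z$. Then $|y_t-z|^2\le2t\,v\cdot(y_t-z)$, so that $|y_t-z|\le2tR$. As $v$ is a normal, integration gives $\|y_t-z\|_2^2=o(t^2)$. On $M$ the function $v-(y_t-z)/t$ takes its values in $\mathcal N$, and it tends to $v$ in $L^2(M)$. Since $R$ is arbitrary, the assertion follows.

(b) Let $s=\min(p,2)$. For some $c$ and all $y\in G_p$ one has pointwise

$$v\cdot(y-z)\le c\min(|y-z|,|y-z|^2)\le c|y-z|^s .$$

Hence $\langle v,y-z\rangle\le c\|y-z\|_p^s$ with $s>1$. $\square$

## 2 The span condition

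Frequency by frequency, the usual qualification condition reads $\mathcal N\cap\Lambda=\{0\}$. This ellipticity condition says that no line is spanned both by an element of $\mathcal N$ and by an element of $\Lambda$. We make the same requirement on subspaces of every dimension.

**Definition 2.1.** *The pair $(\mathcal A,K)$ satisfies the **span condition** if, for subspaces $L$ of $E$,*

$$(SC)\qquad L=\operatorname{span}(\mathcal N\cap L)=\operatorname{span}(\Lambda\cap L)\quad\Longrightarrow\quad L=\{0\}.$$

The next notion describes the sets we treat. It covers determined equations and coercive inclusions, and leaves out one-sided inequalities such as the one at the end of Section 5.

**Definition 2.2.** *The set $K$ is **confining** if one of the following holds:*

*(i) for some $z\in E$ and some $\xi_0\ne0$, the section $K\cap(z+V(\xi_0))$ has a nonempty compact relatively open subset;*

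*(ii) $K$ is the graph of a locally Lipschitzian map from a subspace of $E$ of dimension $\operatorname{codim}V(\xi)$ into a complementary subspace.*

Condition (i) holds as soon as one section is nonempty and bounded, or has an isolated point. We can now state the main result.

**Theorem 2.3.** *If $K$ is confining, the following assertions are equivalent.*

*(a) There are arbitrarily large $p<\infty$ for which $F_p$ and $G_p$ are synergetic at some point of $G_p$.*

*(b) The span condition (SC) holds.*

*(c) For every $p\in(1,\infty)$ the sets $F_p$ and $G_p$ are allied at every point of $G_p$, every translate of $F_p$ meets $G_p$, and there is $c_p>0$ such that*

$$d\big(z,(y+F_p)\cap G_p\big)\le c_p\big(d(z,y+F_p)+d(z,G_p)\big)\qquad\forall y,z\in X_p.\tag{1}$$

Thus, for a confining set, the exponents at which synergy occurs either are bounded above or fill the whole of $(1,\infty)$, and a finite dimensional condition decides between the two cases.

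The closest earlier results concern particular equations. Meyers [14] obtained $W^{1,p}$ estimates near $p=2$ for equations with measurable coefficients, and showed by examples that $p$ has to be restricted. In the plane, sharp ranges were found by Astala, Iwaniec and Saksman [3] for Beltrami operators. Critical exponents for conductivities were obtained by Faraco [7] and by Nesi, Palombaro and Ponsiglione [16], using explicit laminates. For general operators there are estimates for fields with values in convex cones ([2], [9], [10]). There is also Ornstein's non-inequality in $L^1$ [17], which Kirchheim and Kristensen [11] derived from an automatic convexity theorem.

We use a special case of the latter theorem. By itself, however, a failure in $L^1$ only indicates that constants blow up as $q\to1$, which already happens for linear elliptic equations. The main step here, Theorem 4.5, gives a failure on a whole interval of exponents. To our knowledge, that theorem and the criterion (SC) are new. The proof is by compactness and does not give the value of the threshold.

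The implication (c)$\Rightarrow$(a) is obvious. The implications (b)$\Rightarrow$(c) and (a)$\Rightarrow$(b) are proved in Sections 3 and 4. Both rest on the next two lemmas.

**Lemma 2.4.** *If $K$ is confining and $\mathcal N\cap\Lambda=\{0\}$, there is $\xi_0\ne0$ such that*

$$\mathcal N+W(\xi_0)=E.\tag{2}$$

*Proof.* In case (ii), the normal cone at a point of differentiability is a subspace of dimension $\dim V(\xi_0)$, for any $\xi_0\neq0$. It meets $W(\xi_0)$ only at $0$, so (2) holds.

In case (i), let $S$ be the given compact subset of the section. Let $D$ be a compact neighborhood of $S$ which meets the section only in $S$. Given $y\in E$, let $a_j$ maximize

$$a\mapsto y\cdot a-j\,d(a,z+V(\xi_0))^2$$

on $K\cap D$. The cluster points of $(a_j)$ belong to $S$, so $a_j$ is interior to $D$ for large $j$. Then $y-2j(I-P(\xi_0))(a_j-z)\in N(K,a_j)$, whence $y\in\mathcal N+W(\xi_0)$. $\square$

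Condition (SC) can be tested by elimination. Let us set

$$L_0=E,\qquad M_j=\operatorname{span}(\mathcal N\cap L_j),\qquad L_{j+1}=\operatorname{span}(\Lambda\cap M_j).$$

The sequence $L_0\supset M_0\supset L_1\supset\cdots$ is stationary from $j=\dim E$ on. Its final term $L_\infty$ is spanned both by $\mathcal N\cap L_\infty$ and by $\Lambda\cap L_\infty$. By induction it contains every subspace with this property. Thus (SC) means that $L_\infty=\{0\}$.

**Lemma 2.5.** *Suppose (2) holds.*

*(a) Each of the subspaces $H=L_j$, $H=M_j$ satisfies $H=(\mathcal N\cap H)+(W(\xi_0)\cap H)$.*

*(b) If (SC) holds, then for each $j$ the rank of $P(\xi)|_{M_j}$ does not depend on $\xi\ne0$.*

*Proof.* (a) For $L_0$ this is (2). Assume it for $L_j$, and decompose $x\in M_j$ as $\nu+w$ in $L_j$. Then $\nu\in M_j$ by the definition of $M_j$, so $w\in M_j$. Next decompose $x\in L_{j+1}$ as $\nu+w$ in $M_j$. Then $w\in L_{j+1}$, so $\nu\in L_{j+1}$.

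(b) For a subspace $H$ let

$$r_H(\xi)=\dim P(\xi)H=\dim H-\dim(H\cap W(\xi)).$$

Since $L_{j+1}\cap W(\xi)=M_j\cap W(\xi)$, the differences $r_{M_j}-r_{L_{j+1}}$ are constant. The differences $r_{L_j}-r_{M_j}$ are nonnegative, and by (a) they vanish at $\xi_0$. As $L_\infty=\{0\}$, the sum of the differences of both kinds is $r_E=\dim V(\xi)$, a constant. Therefore those of the second kind vanish for every $\xi$. It follows that all the $r_{M_j}$ are constant. $\square$

## 3 Allied constraints

The steps of the elimination correspond alternately to a pointwise estimate and to an estimate for a Fourier multiplier.

**Proposition 3.1.** *Suppose $K$ is confining and (SC) holds. For each $q\in(1,\infty)$ there is $c>0$ such that*

$$\|v\|_q\le c\|Pv\|_q\quad\text{for all }v\in X_q\text{ with values in }\mathcal N.\tag{3}$$

*Proof.* Condition (SC) implies $\mathcal N\cap\Lambda=\{0\}$, so Lemmas 2.4 and 2.5 apply. Suppose there are $v_i$ with values in $\mathcal N$ such that $\|v_i\|_q=1$ and $Pv_i\to0$. We show by induction on $j$ that $d(v_i,L_j)\to0$ in $L^q$. Since $L_\infty=\{0\}$, this will be a contradiction. The case $j=0$ is trivial.

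Assume the assertion for $j$ and let $\varepsilon>0$. On the compact set of unit vectors $\nu\in\mathcal N$ with $d(\nu,M_j)\ge\varepsilon$, the distance to $L_j$ is positive. Hence, for some $c_\varepsilon$,

$$d(\nu,M_j)\le\varepsilon|\nu|+c_\varepsilon\, d(\nu,L_j)\qquad\forall\nu\in\mathcal N .$$

It follows that the orthogonal projections $u_i$ of $v_i$ onto $M_j$ satisfy $u_i-v_i\to0$, and so $Pu_i\to0$.

By Lemma 2.5(b), the Moore–Penrose inverse $T(\xi)$ of $P(\xi)|_{M_j}$ is smooth in $\xi\ne0$. It is also even and homogeneous of degree $0$. We set $T(0)=I$. For $u\in M_j$ and $\xi\neq0$,

$$u-T(\xi)P(\xi)u\in M_j\cap W(\xi)\subset L_{j+1}.$$

If $\pi$ is the orthogonal projection onto $L_{j+1}^\perp$, we get $\pi u_i=\pi TPu_i\to0$. This is the assertion for $j+1$. $\square$

The passage from (3) to (1) uses Ekeland's principle, as in [18], Propositions 3.8 and 3.9.

**Proposition 3.2.** *Let $K$ be any nonempty closed set. If (3) holds for some $q$, then assertion (c) of Theorem 2.3 holds for the conjugate exponent $p$.*

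*Proof.* If $x^*\in Z_q$ and $y^*$ is a normal to $G_p$, Lemma 1.2(a) gives $\|y^*\|_q\le c\|P\|\,\|x^*+y^*\|_q$. This proves alliedness.

Let $\delta>0$ satisfy $1-2\delta>2c\delta\|P\|$. Given $y\in X_p$ and $z\in G_p$, set $\varphi(u)=\|(I-P)(u-y)\|_p$. Ekeland's principle gives $z'\in G_p$ which minimizes $\varphi+\delta\|\cdot-z'\|_p$ on $G_p$ and satisfies $\delta\|z'-z\|_p\le\varphi(z)$.

Suppose $\varphi(z')>0$. The fuzzy sum rule ([15], Theorem 2.33) provides a normal $v$ to $G_p$, a point $u$ with $\varphi(u)>0$, and $w\in\partial\varphi(u)$, such that $\|v+w\|_q\le2\delta$. Here $Pw=0$. Moreover $\|w\|_q\ge1$, since $\langle w,(I-P)(u-y)\rangle=\varphi(u)$. Thus

$$1-2\delta\le\|v\|_q\le c\|P(v+w)\|_q\le2c\delta\|P\|,$$

a contradiction. Hence $z'\in y+F_p$ and $\|z'-z\|_p\le\delta^{-1}\|I-P\|\,d(z,y+F_p)$. This is (1) for $z\in G_p$. The general case follows from the triangle inequality. $\square$

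These two propositions prove (b)$\Rightarrow$(c). Combining (1) with [18], Proposition 2.6, we also obtain a calculus rule for the limiting normal cone $\overline N$.

**Corollary 3.3.** *If $K$ is confining and (SC) holds, then for every $p\in(1,\infty)$ and every $z\in F_p\cap G_p$,*

$$\overline N(F_p\cap G_p,z)\subset Z_q+\overline N(G_p,z).$$

## 4 Synergetic constraints and homogeneous functions

We first show that synergy at a single point implies the global inequality

$$\exists c>0\quad\forall v\in Z_q\qquad\|v\|_q\le c\,\|d(v,\mathcal N)\|_q.\tag{4}$$

We use the standard oscillating sequences of compensated compactness (see [8]). For a function $v$ on $\mathbb T$ and a positive integer $R$, let $v^R(x)=v(Rx)$. Recall that

$$\int\phi\,\psi^R\to\int\phi\int\psi\quad\text{as }R\to\infty,\qquad\phi\in L^\infty(\mathbb T),\ \psi\in L^1(\mathbb T).\tag{5}$$

**Lemma 4.1.** *If $\phi\in L^\infty(\mathbb T)$ and $v\in Z_q$, then $\|P(\phi v^R)\|_q\to0$ as $R\to\infty$.*

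*Proof.* The map $v\mapsto v^R$ is an isometry and the Fejér means of $v$ belong to $Z_q$, so we may suppose $v$ is a trigonometric polynomial. As $v$ is then bounded, approximation in $L^q$ allows us to suppose that $\phi$ is one too. The result now follows from $\hat v(0)=0$ and from $P(\eta+R\xi)\hat v(\xi)\to P(\xi)\hat v(\xi)=0$ for $\xi\ne0$. $\square$

**Proposition 4.2.** *Suppose (4) fails. For every $z\in G_p$ there are $z_j\to z$ in $G_p$ and $w_j\in N(G_p,z_j)$ such that $\|w_j\|_q\to1$, $\|Pw_j\|_q\to0$ and $w_j\to0$ weakly. In particular, $F_p$ and $G_p$ are not synergetic at $z$.*

*Proof.* Take $v_j\in Z_q$ with $\|v_j\|_q=1$ and $\|d(v_j,\mathcal N)\|_q\to0$. Approximating $v_j$ by a simple function and moving each value, we find simple functions $s_j$ and $a_j$ such that $\|s_j-v_j\|_q\to0$, $a_j(x)\in K$, and $s_j(x)$ is a proximal normal to $K$ at $a_j(x)$.

Choose open cubes $U_j$ so small that $|U_j|\to0$ and

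$$\eta_j:=\|z1_{U_j}\|_p+\|a_j\|_\infty|U_j|^{1/p}\to0 .$$

For integers $R_j$, let $z_j=a_j^{R_j}$ on $U_j$, let $z_j=z$ elsewhere, and let

$$w_j=|U_j|^{-1/q}\,1_{U_j}\,s_j^{R_j}.$$

Then $\|z_j-z\|_p\le\eta_j$, and $w_j\in N(G_p,z_j)$ by Lemma 1.2(b).

Apply (5) to $|s_j|^q$ and $|s_j-v_j|^q$, and apply Lemma 4.1 to $v_j$. If the $R_j$ are large enough, we get $\|w_j\|_q\to1$ and $\|Pw_j\|_q\to0$. Since $|U_j|\to0$, the sequence $(w_j)$ tends weakly to $0$. The normals $Pw_j-w_j\in Z_q$ and $w_j$ then violate synergy. $\square$

Given a set $D$ of vectors, a function is called *$D$-convex* if it is convex on every segment of its domain parallel to an element of $D$. The idea of encoding an $L^q$ inequality in a homogeneous function of this kind goes back to Burkholder [4].

**Proposition 4.3.** *If (4) holds, there is a $\Lambda$-convex function $f:E\to[0,\infty)$, positively homogeneous of degree $q$, which vanishes on $\mathcal N$ and is positive on $\Lambda\setminus\{0\}$.*

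*Proof.* Let $h=d(\cdot,\mathcal N)^q$ and

$$f(a)=\inf\Big\{\int h(a+v):v\in Z_q\Big\}.$$

Then $0\le f\le h$ and $f$ has the required homogeneity.

Fix $a\in E$, $e\in W(\xi)$, $\theta\in(0,1)$ and $v_1,v_2\in Z_q$. For $\zeta\in\mathbb Z^n\setminus\{0\}$, let $U$ be the set where the fractional part of $\zeta\cdot x$ is less than $\theta$, and consider

$$u=(1_U-\theta)e+1_U\,v_1^R+(1-1_U)\,v_2^R .$$

The set $U$ has measure $\theta$. The image of the first term under $P$ is $(1_U-\theta)P(\zeta)e$, which is small when the direction of $\zeta$ is close to that of $\xi$. Choose $\zeta$ first and then $R$. By Lemma 4.1 and (5), we get a sequence $(u_i)$ such that $Pu_i\to0$ and

$$\int\psi(u_i)\to\theta\int\psi\big((1-\theta)e+v_1\big)+(1-\theta)\int\psi(-\theta e+v_2)\tag{6}$$

for $\psi=h(a+\cdot)$ and for $\psi=|\cdot|^q$. The limits are unchanged if $u_i$ is replaced by $u_i-Pu_i\in Z_q$. Taking the infimum over $v_1,v_2$, we obtain

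$$f(a)\le\theta f(a+(1-\theta)e)+(1-\theta)f(a-\theta e).$$

Thus $f$ is $\Lambda$-convex.

Now take $a=0$ and $v_2=0$, and apply (4) to $u_i-Pu_i$. As $v_1$ has mean zero, Jensen's inequality and (6) give

$$\theta(1-\theta)^q|e|^q\le c^q\Big(\theta\int h\big((1-\theta)e+v_1\big)+\theta^q|e|^q\Big).$$

Take the infimum over $v_1$, divide by $\theta$ and let $\theta\to0$. The result is $|e|^q\le c^qf(e)$. $\square$

The rest of the argument is finite dimensional. If $D$ spans the space, a finite $D$-convex function on an open set is separately convex in a basis taken from $D$. Hence it is locally Lipschitzian, with rates controlled by its local bounds ([6], Theorem 2.31; [11]). The following lemma is a special case of the theorem of Kirchheim and Kristensen [11]. We include the short proof.

**Lemma 4.4.** *Let $D$ span a finite dimensional space $L$. Every Lipschitzian $D$-convex function $\gamma$ on $L$ which is positively homogeneous of degree $1$ has a linear minorant.*

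*Proof.* Let $d\in D$. The function $t\mapsto\gamma(y+td)-t\gamma(d)$ is convex and bounded on $[0,\infty)$, hence nonincreasing. Its limit $\gamma_1(y)$ at infinity defines a function $\gamma_1\le\gamma$ which again satisfies the assumptions. Moreover $\gamma_1(y+sd)=\gamma_1(y)+s\gamma(d)$ for all $y$ and all real $s$. If $\gamma$ already has a constant slope in another direction, so has $\gamma_1$. Repeating the operation along a basis taken from $D$, we reach a linear function. $\square$

**Theorem 4.5.** *Let $L$ be a Euclidean space, let $D$ span $L$, and let $W\ne\{0\}$ be a subspace contained in $D$. Let $C$ be a closed cone, not necessarily convex, which spans $L$ and satisfies $C+W=L$. Then there is $q_0>1$ with the following property. If $1<q<q_0$ and $f:L\to[0,\infty)$ is $D$-convex, positively homogeneous of degree $q$ and zero on $C$, then $f$ vanishes at some nonzero point of $W$.*

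*Proof.* We may suppose $C\cap W=\{0\}$. Write $x=x'+x''$ with $x'\in W$ and $x''\in W^\perp$. There is $\kappa\geq0$ such that $|\nu'|\le\kappa|\nu''|$ for all $\nu\in C$. We use the norm

$$\|x\|=|x'|+(\kappa+1)|x''|.$$

The convex cone $\Gamma=\operatorname{co}C$ has a nonempty interior. This interior meets $W$: otherwise some nonzero linear form would be nonpositive on $C+W=L$. So we can choose $e_0\in W\setminus\{0\}$ and $\rho>0$ such that the closed ball $B$ with center $e_0$ and radius $\rho$ is contained in $\operatorname{int}\Gamma$. Let

$$\delta(x)=\rho-\|x-e_0\|.$$

If the theorem is false, there are exponents $q_j\downarrow1$ and corresponding functions $f_j$ with $f_j(e_0)>0$. Let $e\in W$, $\nu\in C$ and $T\ge1$. Convexity along the line $\nu+\mathbb Re$ and the relation $f_j(\nu)=0$ give

$$f_j(e+\nu)\le T^{-1}f_j(Te+\nu)=T^{q_j-1}f_j(e+\nu/T).\tag{7}$$

We shall rescale $f_j$ around a weighted maximum point. Let $x_j$ maximize the product $f_j\delta$ on $B$. The numbers $m_j=f_j(x_j)$ and $r_j=\delta(x_j)$ are positive, and

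$$f_j(x)\,\delta(x)\le m_jr_j\qquad\forall x\in L.\tag{8}$$

Let us first show that $x_j$ is close to $W$ at the scale $r_j$. Write $x_j=e+\nu$ with $e\in W$ and $\nu\in C$, so that $\nu''=x_j''$. Let $\tilde x=x_j-\nu/2$. By the choice of the norm,

$$\|\tilde x-e_0\|\le|x_j'-e_0|+\tfrac{\kappa}{2}|x_j''|+\tfrac{\kappa+1}{2}|x_j''|=\|x_j-e_0\|-\tfrac12|x_j''| .$$

By (7) with $T=2$ we have $f_j(\tilde x)\ge2^{1-q_j}m_j$. Then (8) yields

$$r_j+\tfrac12|x_j''|\le2^{q_j-1}r_j .$$

Therefore $y_j:=x_j''/r_j\to0$.

Let $e_j=x_j'$ and $g_j(y)=f_j(e_j+r_jy)/m_j$, so that $g_j(y_j)=1$. Since $\delta(e_j)\ge r_j$, we have $\delta(e_j+r_jy)\ge r_j(1-\|y\|)$. By (8),

$$0\le g_j(y)\le(1-\|y\|)^{-1}\qquad\text{for }\|y\|<1 .$$

The $g_j$ are $D$-convex, hence locally equi-Lipschitzian on the open unit ball. Along a subsequence they converge there, locally uniformly, to a locally Lipschitzian $D$-convex function $g$ with $g(0)=1$. We may also suppose that $e_j\to\bar e\in B$ and $r_j\to r\in[0,\rho]$. As $x_j-e_j\to0$, we have $\|\bar e-e_0\|=\rho-r$.

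We now record three properties of $g$. Let $\nu\in C$ with $\|\nu\|<1$. By (7), $g_j(\nu)\le T^{q_j-1}g_j(\nu/T)$. Letting $j\to\infty$ and then $T\to\infty$, we get

$$g(\nu)\le1.\tag{9}$$

For small $s>0$, homogeneity gives $g_j(-se_j)=(1-sr_j)^{q_j}g_j(0)$, whence

$$g(-s\bar e)=1-sr.\tag{10}$$

For small $s>0$ we also have

$$\delta\big(e_j+r_js(e_0-e_j)\big)=\delta(e_j)+r_js\|e_0-e_j\|\ge r_j\big(1+s\|e_0-e_j\|\big),$$

so that (8) gives in the limit

$$g\big(s(e_0-\bar e)\big)\le\big(1+s(\rho-r)\big)^{-1}.\tag{11}$$

The function $\gamma(y)=\limsup_{s\downarrow0}(g(sy)-1)/s$ is Lipschitzian, $D$-convex and positively homogeneous of degree $1$ on $L$. Let $\ell$ be a linear minorant of $\gamma$, given by Lemma 4.4.

By (9), $\ell\le0$ on $C$, hence on $\Gamma$. By (10), $\ell(\bar e)\ge r\ge0$. Since $\bar e$ is interior to $\Gamma$, these two facts force $\ell=0$ and $r=0$. But then (11) gives $0=\ell(e_0-\bar e)\le-\rho$, a contradiction. $\square$

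**Proposition 4.6.** *If $K$ is confining and (SC) fails, there is $q_0>1$ such that (4) fails for every $q\in(1,q_0)$.*

*Proof.* If $\mathcal N\cap\Lambda\ne\{0\}$, no function as in Proposition 4.3 exists, and (4) fails for all $q$.

Otherwise (2) holds for some $\xi_0$. Let $L=L_\infty\ne\{0\}$, and set

$$D=\Lambda\cap L,\qquad C=\mathcal N\cap L,\qquad W=W(\xi_0)\cap L .$$

Both $D$ and $C$ span $L$, and $C+W=L$ by Lemma 2.5(a). Moreover $W\ne\{0\}$: otherwise $C=L$, and $D$ would be contained in $\mathcal N\cap\Lambda=\{0\}$. Let $q_0$ be given by Theorem 4.5. If (4) held for some $q\in(1,q_0)$, the restriction to $L$ of the function of Proposition 4.3 would contradict that theorem. $\square$

Propositions 4.2 and 4.6 prove (a)$\Rightarrow$(b). This completes the proof of Theorem 2.3.

## 5 Allied and synergetic equations

We finally work out the span condition for second order equations. We shall use the following observation: *if $\mathcal N$ is contained in a subspace $H$, then $K+H^\perp=K$.* Indeed, let $e\in H^\perp$ and let $a$ be a point of $K$ nearest to $x$. Then $x-a\perp e$, so that $d(x+te,K)^2\le d(x,K)^2+t^2|e|^2$. As this holds for all $x$ and $t$, the function $d(\cdot,K)^2$ has zero derivative in the direction $e$.

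We begin with equations in divergence form. Let $E=\mathbb R^n\times\mathbb R^n$ and $\mathcal A(a,b)=(\operatorname{curl}a,\operatorname{div}b)$, so that $K$ is a relation between a gradient and a flux. Here

$$V(\xi)=\mathbb R\xi\times\xi^\perp,\qquad W(\xi)=\xi^\perp\times\mathbb R\xi,\qquad\Lambda=\{Q=0\},\quad\text{where }Q(a,b)=a\cdot b .$$

**Example.** Suppose that $a\cdot b\ge c|a|^2-c'$ and $|b|\le c'(1+|a|)$ on $K$, with $c,c'>0$. On any section of $K$ along $V(\xi)$ the form $Q$ grows at most linearly. Hence all the sections are bounded, and $K$ is confining.

**Proposition 5.1.** *For the curl–div operator, a confining set $K$ satisfies (SC) if and only if it is a union of translates of the graph of one matrix $B$ whose symmetric part is positive or negative definite.*

*Proof.* If $K$ has this form, then $\mathcal N$ lies in the subspace $\{(-B^Tb,b):b\in\mathbb R^n\}$, which meets $\Lambda$ only at $0$. So (SC) holds.

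Conversely, assume (SC) and let $H=\operatorname{span}\mathcal N$. If $Q(x)Q(y)<0$, the polynomial $t\mapsto Q(x+ty)$ has two roots of opposite signs, so $x$ is a convex combination of two vectors of $\Lambda\cap\operatorname{span}\{x,y\}$. Thus, if $Q$ took both signs on $H$, this subspace would be spanned by $\Lambda\cap H$, contrary to (SC).

Hence $Q$ is semidefinite on $H$, and $\dim H\le n$ since $Q$ has signature $(n,n)$. By (2), $E=H\oplus W(\xi_0)$ and $\mathcal N=H$. Therefore $H\cap\Lambda=\{0\}$, that is, $Q$ is definite on $H$. It follows that $H=\{(-B^Tb,b):b\in\mathbb R^n\}$ for a matrix $B$ as in the statement. The subspace $H^\perp$ is the graph of $B$, and $K+H^\perp=K$. $\square$

For this operator one can also decide whether synergy occurs at some exponent.

**Proposition 5.2.** *For the curl–div operator and any nonempty closed set $K$, the following are equivalent:*

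*(a) $F_p$ and $G_p$ are synergetic at some point for some $p\in(1,\infty)$;*

*(b) $Q>0$ on $\mathcal N\setminus\{0\}$, or $Q<0$ on $\mathcal N\setminus\{0\}$;*

*(c) $F_2$ and $G_2$ are allied at every point, and (1) holds for $p=2$.*

*Proof.* Assume (a) and let $f$ be given by Propositions 4.2 and 4.3. Its existence shows that $Q$ does not vanish on $\mathcal N\setminus\{0\}$. Suppose $Q(\nu)>0>Q(\mu)$ with $\nu,\mu\in\mathcal N$, and let $t_1>0>t_2$ be the roots of $t\mapsto Q(\nu+t\mu)$. The point $e=\nu+t_1\mu$ belongs to $\Lambda\setminus\{0\}$. The line $s\mapsto e+s(\nu+t_2\mu)$ has its direction in $\Lambda$, and it meets $\mathcal N$ at $s=-1$ and at $s=-t_1/t_2>0$. Hence $f(e)=0$, a contradiction. This proves (b).

Assume (b), so that $|Q|\ge c|\cdot|^2$ on $\mathcal N$ for some $c>0$. Let $v\in X_2$ take its values in $\mathcal N$. Parseval's identity gives $\int Q(v-Pv)=0$, whence

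$$c\|v\|_2^2\le\Big|\int\big(Q(v)-Q(v-Pv)\big)\Big|\le\|Pv\|_2\|v\|_2 .$$

Proposition 3.2 now gives (c), and (c) clearly implies (a). $\square$

**Example.** Let $K$ be the graph of a map $A:\mathbb R^n\to\mathbb R^n$ which is Lipschitzian with rate $\lambda$. Its normals $(\alpha,\beta)$ satisfy $|\alpha|\le\lambda|\beta|$. If $A$ is strongly monotone, an increment in the direction $\beta$ gives $\alpha\cdot\beta\le-c|\beta|^2$. The two constraints are then allied in $L^2$. Unless $A$ is affine, they are nowhere synergetic in $L^p$ for large $p$.

This loss is already visible when only the right-hand side of the equation is perturbed. The operator $u\mapsto\operatorname{div}A(\nabla u)$ is *metrically regular around* $\bar u\in W^{1,p}(\mathbb T)$ if there is $c>0$ such that, for all $u$ near $\bar u$ and all small $g\in L^p(\mathbb T;\mathbb R^n)$, one can find $u'\in W^{1,p}(\mathbb T)$ with

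$$\operatorname{div}A(\nabla u')=\operatorname{div}\big(A(\nabla u)+g\big),\qquad\|\nabla u'-\nabla u\|_p\le c\|g\|_p.\tag{12}$$

**Corollary 5.3.** *Let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitzian and not affine. There is $p_0<\infty$ such that, for $p_0<p<\infty$, the operator $u\mapsto\operatorname{div}A(\nabla u)$ is metrically regular around no point of $W^{1,p}(\mathbb T)$.*

*Proof.* We use Alberti's theorem [1]. For a cube $U$, a field $b\in L^p(U;\mathbb R^n)$ and $\varepsilon\in(0,1)$, it gives $\psi\in C_0^1(U)$ such that $\nabla\psi=b$ outside a set of measure at most $\varepsilon|U|$, and $\|\nabla\psi\|_p\le c_n\varepsilon^{1/p-1}\|b\|_p$.

Let $K$ be the graph of $A$. By Propositions 5.1 and 4.6, inequality (4) fails for all large $p$. Given $\bar u$, perform the construction of Proposition 4.2 at $z=(\nabla\bar u,A(\nabla\bar u))$. After $s_j$ and $a_j$ are fixed, choose $\varepsilon_j$ with $\varepsilon_j^{1/q}\|s_j\|_\infty\to0$. Then take $U_j$ so small that also $\varepsilon_j^{1/p-1}\eta_j\to0$.

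Apply Alberti's theorem in $U_j$ to the first component of $z_j-z$. We obtain $u_j\to\bar u$ in $W^{1,p}$ such that $\tilde z_j=(\nabla u_j,A(\nabla u_j))$ equals $z_j$ outside a set of measure at most $\varepsilon_j|U_j|$. Replace $w_j$ by $0$ on that set. We still have $\|w_j\|_q\to1$ and $Pw_j\to0$, and $w_j\in N(G_p,\tilde z_j)$ by Lemma 1.2(b).

Write $w_j=(\alpha_j,\beta_j)$. Since $A$ is Lipschitzian, the norms $\|\beta_j\|_q$ stay away from $0$ for large $j$. Choose $g_j$ with $\|g_j\|_p=1$ and $\langle\beta_j,g_j\rangle=\|\beta_j\|_q$.

Suppose (12) holds, and apply it to $u_j$ and $tg_j$, with $j$ large and $t>0$ small. We get increments $\Delta_t$ such that

$$\tilde z_j+\Delta_t\in G_p,\qquad\Delta_t-t(0,g_j)\in F_p,\qquad\|\Delta_t\|_p\le c't,$$

where $c'$ does not depend on $j$ or $t$. Consequently

$$\langle w_j,\Delta_t\rangle\ge t\big(\|\beta_j\|_q-(c'+1)\|Pw_j\|_q\big).$$

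For a fixed large $j$ and $t\to0$, this contradicts $w_j\in N(G_p,\tilde z_j)$. $\square$

Let us turn to equations in nondivergence form. Now $E$ is the space $\mathbb S^n$ of symmetric matrices and $\mathcal A$ is the curl applied to each row. The elements of $F_p$ are the sums of a periodic Hessian and a constant. One has $V(\xi)=\mathbb R\,\xi\otimes\xi$, and $\Lambda$ is the set of matrices which are neither positive nor negative definite.

**Proposition 5.4.** *For Hessians, a confining set $K$ satisfies (SC) if and only if $K=\{X:\operatorname{tr}(\sigma X)\in S\}$ for a definite matrix $\sigma$ and a closed subset $S$ of $\mathbb R$.*

*Proof.* The condition is sufficient because it gives $\mathcal N\subset\mathbb R\sigma$.

Assume (SC) and let $H=\operatorname{span}\mathcal N$. By (2), $\mathcal N$ contains some $\sigma\ne0$, and $\sigma$ is definite. If $\dim H\ge2$, subtracting a suitable multiple of $\sigma$ from an element of $H\setminus\mathbb R\sigma$ gives a matrix with eigenvalues of both signs. Such matrices then form a nonempty open subset of $H$, so that $\Lambda\cap H$ spans $H$. This is excluded by (SC). Hence $H=\mathbb R\sigma$ and $K+\sigma^\perp=K$. $\square$

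For systems, the span condition leaves room for nonlinear and nonconvex constraints.

**Example.** Let $\Psi$ be a multifunction from $\mathbb S^n$ to $\mathbb R$ with nonempty compact values, Lipschitzian for the Hausdorff distance with an arbitrary rate. For pairs of Hessians, the system $\Delta u_1=0$, $\Delta u_2\in\Psi(D^2u_1)$ corresponds to

$$K=\{(X,Y):\operatorname{tr}X=0,\ \operatorname{tr}Y\in\Psi(X)\}.$$

The sections of $K$ are compact. The elements of $\mathcal N$ have the form $(sI+\tau,tI)$ with $\operatorname{tr}\tau=0$ and $|\tau|\le c|t|$. The elimination gives successively

$$M_0\subset\mathbb S^n\times\mathbb RI,\qquad L_1\subset\mathbb S^n\times\{0\},\qquad M_1\subset\mathbb RI\times\{0\},\qquad L_2=\{0\}.$$

Thus assertion (c) of Theorem 2.3 holds.

Our last example shows that the assumption that $K$ is confining cannot be dropped from Theorem 2.3.

**Example.** For Hessians, let $m(X)=\min\{\operatorname{tr}(\sigma X):I\le\sigma\le2I\}$ and $K=\{m\ge0\}$. This is a convex cone. Both $\mathcal N$ and $\Lambda$ span $\mathbb S^n$, so (SC) fails.

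Let $p>n$ and let $Y\in X_p$ be supported in a small ball. By [5], Lemma 3.1, the inequality $m(D^2u)\ge-m(Y)$ has a solution $u\in W^{2,p}_{\rm loc}$ in the doubled ball. Let $\chi\ge0$ be a smooth function with compact support in the doubled ball, equal to $1$ on the support of $Y$. Since $p>n$, the field $D^2(\chi u)-\chi D^2u$ is bounded. As $m$ is superadditive and positively homogeneous, $Y+D^2(\chi u)+cI\in G_p$ for large $c$.

By a partition of unity, $G_p-F_p=X_p$. The convex sets $F_p$ and $G_p$ are therefore transverse, hence synergetic at $0$ ([18], Section 3), for every $p>n$.
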